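# On the validity and monotonicity of Metropolis–Hastings with averaged acceptance ratios: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrieu, Doucet, Yıldırım and Chopin (2018) showed how to use an average of $N$ estimators of the acceptance ratio in a Metropolis–Hastings update. Their main theorem states that the resulting kernel is reversible, that its Dirichlet form, right spectral gap and asymptotic variances improve with $N$, and that it never outperforms the exact update. Their proof obtains reversibility from a general theorem on an extended space, and the comparisons from the convex order and the Peskun–Tierney theorem. We show that reversibility and the ordering of Dirichlet forms both follow in a few lines from one observation: weighting by an average of exchangeable variables has the same effect as weighting by its first term. An elementary argument, without spectral measures, then orders the asymptotic variances. The proof is self-contained, holds on arbitrary measurable spaces and needs no assumption on supports or ergodicity.

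*Keywords:* Asymptotic variance; Detailed balance; Exchange algorithm; Markov chain Monte Carlo; Size biasing.

## 1 Introduction

Let $\pi$ be a probability distribution on a measurable space $(\mathsf X,\mathcal X)$ from which samples are required, and let $q$ be a Markov kernel on that space. From a state $x$, the Metropolis–Hastings (MH) algorithm draws $y\sim q(x,\cdot)$ and moves there with probability $1\wedge r(x,y)$, where $a\wedge b:=\min\{a,b\}$ and

$$
r(x,y):=\frac{\pi(\mathrm dy)\,q(y,\mathrm dx)}{\pi(\mathrm dx)\,q(x,\mathrm dy)}. \tag{1}
$$

Otherwise it stays at $x$. We write $P$ for the corresponding kernel. In many models $r$ cannot be computed, but can be estimated by simulating an auxiliary variable.

**Example 1 (Exchange algorithm).** Let $\pi(\theta)\propto\eta(\theta)\ell_\theta(\mathfrak y)$ be a posterior density for data $\mathfrak y$, where the likelihood $\ell_\theta=g_\theta/C_\theta$ involves an unknown constant $C_\theta$. Having proposed $\theta'$, Murray et al. (2006) simulate a dataset $u\sim\ell_{\theta'}$ and replace $r(\theta,\theta')$ with $r(\theta,\theta')\,\ell_\theta(u)/\ell_{\theta'}(u)$. The unknown constants cancel in this product.

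### 1.1 Averaging estimators of the acceptance ratio

Substituting an average of such estimators for $r$ does not in general preserve $\pi$. Andrieu et al. (2018) overcame this with an MH update with asymmetric acceptance ratio (MHAAR), which chooses at random between two ways of drawing the auxiliary variables. Their Theorem 1, restated as Theorem 1 below, is proved in three stages.

1. An index, drawn with probabilities proportional to the $N$ estimators, is appended to the proposal. A Radon–Nikodym derivative is computed on the extended space, and a general theorem on pairs of proposals (their Theorem 4) gives reversibility.
2. The Dirichlet forms are compared, following Andrieu and Vihola (2016), through the convex ordering of exchangeable averages (Müller and Stoyan, 2002, Corollary 1.5.24) and Jensen's inequality.
3. The asymptotic variances are compared using Tierney (1998), whose argument rests on the spectral theorem.

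Andrieu et al. (2021) recast the first stage in the framework of Andrieu, Lee and Livingstone (2020). They use an involution acting jointly on the two states, the auxiliary variables, the index and the label of the sampling mechanism. Related comparisons with the exact kernel $P$ appear in Yuan and Wang (2024).

### 1.2 Contribution

We replace the first two stages with three applications of the one-line identity (6). The point is that the second sampling mechanism of MHAAR is the size-biased version of the first, read in the opposite direction. No weighted index, extended-space derivative or general reversibility theorem is then needed. Applied to two indicator functions, the same identity orders the Dirichlet forms, so the convex order is not needed either. The third stage is proved from first principles in Appendix A.

The tools are classical. Identity (6) is the rule for size biasing a sum (see Arratia et al., 2019). It is also the reverse martingale property of sample means, which underlies the convex order result quoted above. For a single estimator, a reversibility condition of size-bias form is given by Andrieu and Vihola (2016, Section 2). Inequality (10) is the usual step in the proof of the Neyman–Pearson lemma. Our contribution is the short route to the theorem that these facts provide.

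## 2 MHAAR through size biasing

### 2.1 The ratio estimator

Let $Q_{x,y}(\mathrm du)$ be a Markov kernel from $\mathsf X^2$ to a measurable space $(\mathsf U,\mathcal U)$, and let $\bar Q_{x,y}$ be its image under a measurable involution of $\mathsf U$. The estimator of $r(x,y)$ is

$$
\mathring r_u(x,y):=\frac{\pi(\mathrm dy)\,q(y,\mathrm dx)\,\bar Q_{y,x}(\mathrm du)}{\pi(\mathrm dx)\,q(x,\mathrm dy)\,Q_{x,y}(\mathrm du)}. \tag{2}
$$

Example 1 corresponds to $Q_{\theta,\theta'}=\bar Q_{\theta,\theta'}=\ell_{\theta'}$.

In (1) and (2), the ratio $\mathrm d\nu/\mathrm d\mu$ of two probability measures means $b/(1-b)\in[0,\infty]$, where $b$ is a $[0,1]$-valued density of $\nu$ with respect to $\mu+\nu$. We set $1/0=\infty$ and $1/\infty=0$. Since $\mu$ has density $1-b$, the ratio is finite $\mu$-almost surely, and for measurable $H\ge0$,

$$
\int H\,\frac{\mathrm d\nu}{\mathrm d\mu}\,\mathrm d\mu\le\int H\,\mathrm d\nu,
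\quad\text{with equality if } H=0 \text{ wherever } \frac{\mathrm d\nu}{\mathrm d\mu}=\infty. \tag{3}
$$

### 2.2 The averaged update

For $N\ge1$ and $\mathfrak u=(u^{(1)},\dots,u^{(N)})$, let $\mathring r^N_{\mathfrak u}(x,y):=N^{-1}\sum_{i=1}^N\mathring r_{u^{(i)}}(x,y)$.

> **Algorithm 1** (Andrieu et al., 2018). From the state $x$, draw $y\sim q(x,\cdot)$ and use a fair coin to select one of two mechanisms.
>
> 1. Draw $u^{(1)},\dots,u^{(N)}$ independently from $Q_{x,y}$. Move to $y$ with probability $1\wedge\mathring r^N_{\mathfrak u}(x,y)$.
> 2. Draw $k$ uniformly from $\{1,\dots,N\}$, then independently $u^{(k)}\sim\bar Q_{x,y}$ and $u^{(i)}\sim Q_{y,x}$ for $i\ne k$. Move to $y$ with probability $1\wedge\mathring r^N_{\mathfrak u}(y,x)^{-1}$.
>
> If the move is not made, stay at $x$.

Let $\alpha_j^N(x,y)$ be the probability that mechanism $j$ accepts $y$. The average is symmetric in the $u^{(i)}$, so we may take $k=1$ when computing $\alpha_2^N$. For a move from $y$ to $x$ this gives

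$$
\alpha_2^N(y,x)=\int\bar Q_{y,x}(\mathrm du^{(1)})\prod_{i=2}^NQ_{x,y}(\mathrm du^{(i)})\,\big(1\wedge\mathring r^N_{\mathfrak u}(x,y)^{-1}\big). \tag{4}
$$

With $\alpha^N:=(\alpha_1^N+\alpha_2^N)/2$ and $\rho^N(x)$ the probability of rejection, the kernel of the algorithm is

$$
\mathring P^N(x,\mathrm dy)=q(x,\mathrm dy)\,\alpha^N(x,y)+\rho^N(x)\,\delta_x(\mathrm dy). \tag{5}
$$

*Remark 1.* The original algorithm also draws an index in the first mechanism, which does not affect the kernel (Andrieu et al., 2018, Remark 2). Allowing infinite ratios encodes the convention of Appendix A of that paper, under which a proposal with no reverse counterpart is rejected. This happens when all the estimators vanish in the first mechanism, or when $\mathring r_{u^{(k)}}(y,x)=\infty$ in the second.

### 2.3 Validity and performance

Let $\Pi$ be a $\pi$-reversible kernel, $(X_i)$ the associated stationary chain and $f\in L^2(\pi)$. The Dirichlet form, right spectral gap and asymptotic variance are

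$$
\mathcal E_\Pi(f):=\frac12\int\pi(\mathrm dx)\,\Pi(x,\mathrm dy)\,[f(x)-f(y)]^2,
$$

$$
\mathrm{Gap}_R(\Pi):=\inf\{\mathcal E_\Pi(g):\pi(g)=0,\ \pi(g^2)=1\},
\qquad
\mathsf{var}(f,\Pi):=\lim_{M\to\infty}\frac1M\,\mathsf{var}\Big(\sum_{i=1}^Mf(X_i)\Big).
$$

The limit exists in $[0,\infty]$ by Lemma 1 in Appendix A.

**Theorem 1** (Andrieu et al., 2018). *For every $N\ge1$ the kernel $\mathring P^N$ is $\pi$-reversible. Moreover, for $1\le n\le N$ and $f\in L^2(\pi)$:*

*(a) $\mathcal E_{\mathring P^n}(f)\le\mathcal E_{\mathring P^N}(f)\le\mathcal E_P(f)$, and the lag-one autocovariances of $f$ are in the opposite order;*

*(b) $\mathrm{Gap}_R(\mathring P^n)\le\mathrm{Gap}_R(\mathring P^N)\le\mathrm{Gap}_R(P)$;*

*(c) $\mathsf{var}(f,\mathring P^n)\ge\mathsf{var}(f,\mathring P^N)\ge\mathsf{var}(f,P)$.*

*Proof.* Let $\mathbb E$ denote expectation under the first mechanism at equilibrium: $x\sim\pi$, $y\sim q(x,\cdot)$ and, given $(x,y)$, the variables $u^{(1)},\dots,u^{(N)}$ are independent with law $Q_{x,y}$. Set

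$$
w_n:=\frac1n\sum_{i=1}^n\mathring r_{u^{(i)}}(x,y),
$$

which is almost surely finite. Let $G\ge0$ be a measurable function of $(x,y,w_N)$. Permuting the $u^{(i)}$ changes neither their joint law nor $G$, so $\mathbb E[\mathring r_{u^{(i)}}(x,y)\,G]$ does not depend on $i$. Hence

$$
\mathbb E[w_N\,G]=\mathbb E[w_n\,G],\qquad 1\le n\le N. \tag{6}
$$

*Reversibility.* For measurable $h=h(x,y)\ge0$,

$$
\begin{aligned}
\int\pi(\mathrm dx)q(x,\mathrm dy)\,\alpha_1^N(x,y)\,h(x,y)
&=\mathbb E[h\,(1\wedge w_N)]=\mathbb E[w_N\,h\,(1\wedge w_N^{-1})]\\
&=\mathbb E[w_1\,h\,(1\wedge w_N^{-1})]\\
&=\int\pi(\mathrm dy)q(y,\mathrm dx)\,\alpha_2^N(y,x)\,h(x,y).
\end{aligned}\tag{7}
$$

The second line is (6). In the third, the factor $w_1=\mathring r_{u^{(1)}}(x,y)$ turns the denominator of (2) into its numerator, which produces (4). Equality holds in (3) because $1\wedge w_N^{-1}=0$ when $w_1=\infty$.

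Averaging the contributions of the two mechanisms, we obtain from (7)

$$
\int\pi(\mathrm dx)q(x,\mathrm dy)\,\alpha^N(x,y)\,h(x,y)=\mathbb E\Big[\frac{h(x,y)+h(y,x)}2\,(1\wedge w_N)\Big]. \tag{8}
$$

The right-hand side is unchanged when the arguments of $h$ are swapped. The measure $\pi(\mathrm dx)\rho^N(x)\delta_x(\mathrm dy)$ is also symmetric, so $\mathring P^N$ is reversible by (5).

*Dirichlet forms.* Now take $h(x,y)=[f(x)-f(y)]^2/2$ and write $r=r(x,y)$. By (8) and the definition of $P$,

$$
\mathcal E_{\mathring P^n}(f)=\mathbb E[h\,(1\wedge w_n)]\quad(1\le n\le N),\qquad\mathcal E_P(f)=\mathbb E[h\,(1\wedge r)]. \tag{9}
$$

For any random variable $w\ge0$ and any event $B$,

$$
1\wedge w\le\mathbb I_{B^c}+w\,\mathbb I_B,\qquad\text{with equality if }B=\{w<1\}. \tag{10}
$$

With $B=\{w_N<1\}$, identity (6) applies to $G=h\,\mathbb I_B$ and gives

$$
\mathbb E[h\,(1\wedge w_n)]\le\mathbb E[h\,(\mathbb I_{B^c}+w_n\mathbb I_B)]=\mathbb E[h\,(\mathbb I_{B^c}+w_N\mathbb I_B)]=\mathbb E[h\,(1\wedge w_N)].
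$$

With $B=\{r<1\}$, we use (6), then (3) for the ratio (2), then (3) for the ratio (1):

$$
\mathbb E[h\,w_N\mathbb I_B]=\mathbb E[h\,w_1\mathbb I_B]\le\int_B\pi(\mathrm dy)q(y,\mathrm dx)\,h(x,y)=\mathbb E[h\,r\,\mathbb I_B].
$$

Adding $\mathbb E[h\,\mathbb I_{B^c}]$ and using (10) gives $\mathbb E[h\,(1\wedge w_N)]\le\mathbb E[h\,(1\wedge r)]$. By (9), the Dirichlet forms are ordered as claimed.

*Consequences.* The lag-one autocovariance under $\Pi$ is $\mathsf{var}_\pi(f)-\mathcal E_\Pi(f)$, which completes (a). Taking infima over $f$ gives (b). Since (a) holds for every function in $L^2(\pi)$, formula (11) in Appendix A gives (c). ∎

**Example 1, ctd.** The calculation (7) has a concrete reading here. For a move from $\theta$ to $\theta'$, the first mechanism simulates $N$ datasets from $\ell_{\theta'}$. Weighting by $w_1=r(\theta,\theta')\,\ell_\theta(u^{(1)})/\ell_{\theta'}(u^{(1)})$ reverses the direction of the move and changes the law of the first dataset to $\ell_\theta$. We are left with one dataset from $\ell_\theta$ and $N-1$ from $\ell_{\theta'}$. This is what the second mechanism simulates for a move from $\theta'$ to $\theta$.

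### 2.4 Dependent auxiliary variables

The argument also covers the extension in Andrieu et al. (2018, Theorem 2). Let $Q^N_{x,y}$ be a kernel to $\mathsf U^N$ whose marginals all equal $Q_{x,y}$, with given conditional kernels $Q^N_{x,y}(\cdot\mid u^{(k)})$ for the remaining coordinates. The first mechanism now draws $\mathfrak u\sim Q^N_{x,y}$. The second draws $k$ and $u^{(k)}$ as before, and the other coordinates from $Q^N_{y,x}(\cdot\mid u^{(k)})$.

**Theorem 2.** *The modified kernel $\mathring P^N$ is $\pi$-reversible and satisfies the comparisons with $P$ in Theorem 1. The comparisons with $\mathring P^n$ also hold if $Q^N_{x,y}$ is exchangeable and $Q^n_{x,y}$ is the law of its first $n$ coordinates.*

*Proof.* Replace the second line of (7) with

$$
\frac1N\sum_{k=1}^N\mathbb E\big[\mathring r_{u^{(k)}}(x,y)\,h\,(1\wedge w_N^{-1})\big].
$$

Applying (3) to $(x,y,u^{(k)})$ in the $k$th term gives the contribution of the second mechanism with index $k$. Thus (8), (9) and reversibility hold as before. The comparison with $P$ uses (6) only for $G$ depending on $(x,y)$, for which equal marginals suffice. The comparison with $\mathring P^n$ uses (6) in general, which holds by exchangeability. ∎

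## 3 Discussion

The validity of MHAAR and its improvement with $N$ have a common cause. By (6), the weight $w_N$ may be replaced with $w_1$, which reverses a move, or with $w_n$, which compares two sample sizes. The involution relating $Q$ and $\bar Q$ was never used, so $\bar Q$ may be any Markov kernel.

The proof also identifies the gain from averaging. The only inequality in the comparison of $n$ with $N$ is (10), and keeping its slack gives

$$
\mathcal E_{\mathring P^N}(f)-\mathcal E_{\mathring P^n}(f)=\tfrac12\,\mathbb E\big[[f(x)-f(y)]^2\,|1-w_n|\,\mathbb I_D\big],
$$

where $D$ is the event that exactly one of $w_n$ and $w_N$ is below $1$. Additional estimators therefore increase the Dirichlet form only when they can carry the average across $1$.

## A From Dirichlet forms to asymptotic variances

That a larger Dirichlet form gives smaller asymptotic variances is due to Peskun (1973), Caracciolo et al. (1990) and Tierney (1998); see Salmon and Rosenthal (2026) for a recent treatment. Andrieu et al. (2018) quote this result, and we include a proof for completeness. The last step below is the variational argument of Caracciolo et al., as presented by Andrieu and Vihola (2016, Section 4). The first two steps replace the usual appeal to spectral measures. The positivity used in the first is akin to that of the sums of adjacent autocovariances in Geyer (1992).

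Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. Adding a constant to $f$ does not change any variance, so it suffices to consider centred functions.

**Lemma 1.** *Let $\Pi$ be $\pi$-reversible and let $f\in L^2(\pi)$ satisfy $\pi(f)=0$. Then $\mathsf{var}(f,\Pi)$ exists in $[0,\infty]$, and*

$$
\mathsf{var}(f,\Pi)=2\lim_{\lambda\uparrow1}\ \sup_{g\in L^2(\pi)}\Big\{2\langle f,g\rangle-(1-\lambda)\|g\|^2-\lambda\,\mathcal E_\Pi(g)\Big\}-\|f\|^2. \tag{11}
$$

*Proof.* The operator $\Pi$ is a self-adjoint contraction of $L^2(\pi)$, and $\mathcal E_\Pi(g)=\langle g,(I-\Pi)g\rangle$. Put $\gamma_k:=\langle f,\Pi^kf\rangle$ and

$$
V_M:=\mathsf{var}\Big(\sum_{i=1}^Mf(X_i)\Big)=\sum_{i,j=1}^M\gamma_{|i-j|}\le M^2\|f\|^2.
$$

Then $V_0=0$, $V_1=\gamma_0$ and

$$
V_{M+1}-2V_M+V_{M-1}=2\gamma_M,\qquad M\ge1. \tag{12}
$$

*Existence of the limit.* For $m\ge1$, adding (12) at $M=2m,\,2m+1,\,2m+2$ with weights $1,2,1$ gives

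$$
V_{2m+3}-2V_{2m+1}+V_{2m-1}=2(\gamma_{2m}+2\gamma_{2m+1}+\gamma_{2m+2})=2\,\|\Pi^mf+\Pi^{m+1}f\|^2\ge0.
$$

The non-negative sequence $(V_{2m+1})_{m\ge0}$ thus has non-decreasing increments, so $V_{2m+1}/(2m+1)$ has a limit $v\in[0,\infty]$. The triangle inequality gives $|V_{M+1}^{1/2}-V_M^{1/2}|\le\|f\|$, and therefore $V_M/M\to v$.

*Abel summation.* For $0<\lambda<1$ let $A:=I-\lambda\Pi$, with inverse $\sum_{k\ge0}\lambda^k\Pi^k$. Collecting powers of $\lambda$ and using (12),

$$
\sum_{M\ge1}(1-\lambda)^2M\lambda^{M-1}\,\frac{V_M}M=\gamma_0+2\sum_{k\ge1}\lambda^k\gamma_k=2\langle f,A^{-1}f\rangle-\|f\|^2.
$$

The weights $(1-\lambda)^2M\lambda^{M-1}$ are positive and sum to one, and each tends to zero as $\lambda\uparrow1$. The left-hand side therefore tends to $v$, whether $v$ is finite or not.

*Completing the square.* For every $g$ we have $\langle g,Ag\rangle=(1-\lambda)\|g\|^2+\lambda\,\mathcal E_\Pi(g)\ge0$. With $g_*:=A^{-1}f$,

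$$
2\langle f,g\rangle-\langle g,Ag\rangle=\langle f,A^{-1}f\rangle-\langle g-g_*,A(g-g_*)\rangle.
$$

The supremum in (11) is thus attained at $g_*$ and equals $\langle f,A^{-1}f\rangle$, which proves (11). ∎
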